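\documentclass[leqno,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\lev}{\operatorname{lev}_{\leq 0}}
\newcommand{\bproj}[1]{\overleftarrow{P}_{#1}}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Universality of the Bregman projection method and\\
the oracle complexity of convex problems in Banach spaces}
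\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We show that, with a suitable Legendre function, the Bregman projection method is
nearly optimal for solving a Lipschitz convex inequality over the unit ball of an
arbitrary norm. If some first-order method, possibly randomized, has error at most
$Ak^{-1/q}$ after $k$ steps for every $k$, where $q>2$, then the Bregman method
reaches accuracy $\varepsilon$ within $C\varepsilon^{-q}\ln^C(3/\varepsilon)$ steps,
with $C$ depending only on $A$ and $q$. We also determine the exponent of the optimal
rate of convex minimization in every infinite dimensional Banach space, for every
degree of smoothness from Lipschitz functions to functions with Lipschitz gradient.
\end{abstract}

\section{Introduction}

A Bregman method has a free parameter, namely the function $f$ that generates the
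distance. Bauschke, Chen and Wang \cite{BCW} proved that their projection method,
applied to a Bregman subgradient projector, solves a convex inequality for every
admissible $f$, and that its trajectory has finite Bregman length. Our aim is to show
that, for the right $f$, this length estimate gives essentially the best
dimension-free rate that \emph{any} first-order method can have, whatever the norm.
The same argument shows that, over the unit ball of any infinite dimensional Banach
space $X$, the optimal error after $k$ oracle calls is
\begin{equation}\label{e:main}
k^{-(\kappa-1+\kappa/q_X)+o(1)}.
\end{equation}
Here $\kappa=1$ refers to Lipschitz functions, $\kappa\in\left]1,2\right]$ to
functions with $(\kappa-1)$-H\"older gradient, and $q_X$ is the infimum of the power
types of the moduli of convexity of equivalent norms.

The upper bound in \eqref{e:main} is classical, and matching lower bounds are known
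for the $\ell_p$ spaces and their relatives \cite{NY,NN,GN,AGJ,DG}. For arbitrary
norms, Srebro, Sridharan and Tewari \cite{SST} proved that mirror descent is nearly
optimal in \emph{online} optimization, where the function may change at every step.
This gives no lower bound for a single function, whose subgradients must be
consistent with each other. The general lower bounds for a single function that we
know of rest on the Rademacher type of $X^*$; see Sridharan \cite{Sri}. They match
the upper bound when Rademacher type and martingale type agree, and they leave the
general case open. The gap can be a power of $k$ even in superreflexive spaces
(Example~\ref{ex:gap}).

We close this gap by cutting a long martingale in $X^*$ into blocks. A block of $m$
steps whose norm is much larger than $\sqrt m$ is, after normalization, almost
orthogonal to any point chosen before the block starts. The blocks can therefore
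serve as the affine pieces of one convex function, and a method discovers them only
one at a time. Blocking martingales is a technique from \cite{ELP,P75}. Hiding
shifted affine pieces goes back to Nemirovski \cite{N94}, and smoothing them locally
to Guzm\'an and Nemirovski \cite{GN}. The new step is the inequality that links the
two sides (Theorem~\ref{t:block}).

Section~\ref{s:facts} fixes the oracle model and collects tools. In
Section~\ref{s:block}, we bound the growth of martingales in terms of the error of an
arbitrary method. In Section~\ref{s:opt}, we construct the Legendre function, prove
the universality of the Bregman projection method, and establish \eqref{e:main}. An
example ends the paper.

\section{Setting, notions and facts}\label{s:facts}

\subsection{Standing assumptions}

In all that follows,
\[
\boxed{\ X\neq\{0\}\text{ is a real Banach space and }\kappa\in[1,2].\ }
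\]
The closed unit balls of $X$ and $X^*$ are $B$ and $B^*$, and both norms are written
$\|\cdot\|$. We set $t_+:=\max\{t,0\}$ and $\lev g:=\{x\in X\mid g(x)\le0\}$. The
class $\mathcal G_1$ consists of all $1$-Lipschitz convex functions $g\colon X\to\RR$.
For $\kappa>1$, the class $\mathcal G_\kappa$ consists of the differentiable
$g\in\mathcal G_1$ such that
$\|\nabla g(x)-\nabla g(y)\|\le\|x-y\|^{\kappa-1}$ for all $x$ and $y$.

\subsection{First-order methods and the Bregman projection method}

An \emph{instance} is a pair $(g,s)$, where $g\in\mathcal G_\kappa$ and $s$ is a
selection of $\partial g$. A query at $x$ receives the answer $(g(x),s(x))$. A
\emph{deterministic method} produces queries $x_1,x_2,\ldots$ in $B$, where $x_i$ is
obtained from the first $i-1$ answers by an arbitrary map
$(\RR\times X^*)^{i-1}\to B$. A \emph{randomized method} is a random choice of a
deterministic method, independent of the instance, such that the values $g(x_i)$ are
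random variables for every instance.

\begin{definition}[optimal errors]
For $k\ge1$, set
\[
R_k:=\inf\ \sup_{(g,s):\,B\cap\lev g\neq\varnothing}\EE\min_{i\le k}g(x_i)_+
\quad\text{and}\quad
\overline R_k:=\inf\ \sup_{(g,s)}\EE\Big(\min_{i\le k}g(x_i)-\inf_Bg\Big),
\]
where the infima run over all randomized methods.
\end{definition}

Thus $R_k$ refers to solving a convex inequality and $\overline R_k$ to minimization.
Both sequences are nonincreasing, and $R_k\le\overline R_k$. We prove our lower
bounds for $R_k$.

For the rest of this subsection, let $X$ be finite dimensional. Call
$f\colon X\to\RR$ \emph{admissible} if it is strictly convex and differentiable and
$\operatorname{dom}f^*$ is open; this is the assumption of \cite{BCW}. Put
\[
D(x,y):=f(x)-f(y)-\scal{\nabla f(y)}{x-y},\qquad
H(x,y):=\{z\in X\mid D(z,y)\le D(z,x)\},
\]
and let $\bproj{C}y$ be the minimizer of $D(\cdot,y)$ over a nonempty closed convex
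set $C$. A mapping $T\colon X\to X$ is \emph{quasi Bregman nonexpansive (QBNE)} if
$D(p,Tx)\le D(p,x)$ for all $p\in\Fix T$ and $x\in X$. The \emph{Bregman subgradient
projector} of an instance is
\[
Q_s\colon x\mapsto\bproj{\{z\,\mid\,g(x)+\scal{s(x)}{z-x}\le0\}}x .
\]

\begin{algorithm}\label{alg}
(See \cite[Algorithm~3.1]{BCW}.) Given $T\colon X\to X$, set $x_0:=0$ and $C_0:=B$,
and iterate
\[
C_{n+1}:=C_n\cap H(x_n,Tx_n),\qquad x_{n+1}:=\bproj{C_{n+1}}x_0 .
\]
\end{algorithm}

For $T=Q_s$, this is a deterministic method in the above sense.

\begin{fact}\label{f:bcw}
(See \cite[Proposition~3.3 and Lemma~4.6]{BCW}.) If $T$ is QBNE and
$p\in B\cap\Fix T$, then $p$ belongs to every $C_n$ and
$\sum_{n\ge0}D(x_{n+1},x_n)\le D(p,x_0)$. If $\lev g\neq\varnothing$, then $Q_s$ is
QBNE and $\Fix Q_s=\lev g$.
\end{fact}

\subsection{Auxiliary results}

Let $\sigma_1,\sigma_2,\ldots$ be independent uniform random signs. A sequence
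$(v_t)$ is \emph{predictable} if each $v_t$ is a function of
$\sigma_1,\ldots,\sigma_{t-1}$. Set
\[
\boxed{\ \beta_n:=\sup\Big\{\frac1n\,\EE\Big\|\sum_{t=1}^n\sigma_tv_t\Big\|^2
\ \Big|\ (v_t)\text{ is predictable with values in }B^*\Big\}.\ }
\]
Then $1\le\beta_n\le n$, and $n\beta_n$ is nondecreasing in $n$.

Let $q_X\in[2,+\infty]$ be the infimum of the numbers $r\ge2$ for which $X$ has an
equivalent norm $|\cdot|$ with
\beg{equation}\label{e:uc}
(\forall x,y\in X)\quad
\big|\tfrac{x+y}2\big|^r\le\tfrac12\big(|x|^r+|y|^r\big)-\|x-y\|^r .
\end{equation}
Such a norm exists exactly when some equivalent norm has modulus of convexity of power
type $r$, and $q_X<+\infty$ exactly when $X$ is superreflexive \cite{P75}. We use the
convention $1/\infty=0$.

\begin{fact}[Pisier]\label{f:pisier}
(See \cite{P75} or \cite[Chapter~10]{P16}.)
$\inf\{\theta\ge0\mid\beta_n=O(n^\theta)\}=1-2/q_X$.
\end{fact}

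\begin{lemma}\label{l:sparse}
Let $(v_t)$ be a finite predictable sequence in $B^*$ that has at most $n$ nonzero
terms for every choice of signs. Then $\EE\|\sum_t\sigma_tv_t\|^2\le n\beta_n$.
\end{lemma}
\begin{proof}
Let $V_l(u)$ be the supremum of $\EE\|u+\sum_{t=1}^l\sigma_tv'_t\|^2$ over predictable
sequences $(v'_t)$ in $B^*$. Then $V_l(u)\ge\|u\|^2$, and
$2V_l(u)\ge V_{l-1}(u+v)+V_{l-1}(u-v)$ for $l\ge1$ and $v\in B^*$. Let $K_t$ count the
nonzero terms among $v_1,\ldots,v_t$. It follows that
$V_{n-K_t}(\sum_{i\le t}\sigma_iv_i)$ is a supermartingale, and it starts at
$V_n(0)=n\beta_n$.
\end{proof}

We also need a smooth maximum that ignores small entries.

\begin{lemma}\label{l:smax}
Let $k\ge1$, let $\eta>0$, and set $\rho:=1+1/\ln(3k)$. For $1\le i\le k$ and
$u\in\RR^k$, define
\[
S_i(u):=\max\Big\{\sum_{l=1}^i\Big(\lambda_lu_l-\frac\eta\rho\lambda_l^\rho\Big)
\ \Big|\ \lambda_l\ge0,\ \sum_{l=1}^i\lambda_l=1\Big\}.
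\]
Then the following hold:
\begin{enumerate}
\item Each $S_i$ is convex and differentiable, and $\nabla S_i(u)$ is a probability
vector.
\item $\max_lu_l-\eta\le S_k(u)\le\max_lu_l$.
\item $\|\nabla S_k(u)-\nabla S_k(u')\|_1\le3\eta^{-1}\ln(3k)\,\|u-u'\|_\infty$.
\item If $u_l<u_i-\eta$ for all $l>i$, then $S_k=S_i$ on a neighbourhood of $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
The maximizer $\lambda$ is unique, and so it equals $\nabla S_i(u)$ after padding with
zeros. This gives (i), and (ii) is clear.

(iii): Note that $1<\rho<2$. For a positive probability vector $\lambda$ and
$h\in\RR^k$,
\[
\|h\|_1^2\le\Big(\sum_l\lambda_l^{2-\rho}\Big)\Big(\sum_l\lambda_l^{\rho-2}h_l^2\Big)
\quad\text{and}\quad\sum_l\lambda_l^{2-\rho}\le k^{\rho-1}\le3 .
\]
Hence the penalty is strongly convex for $\|\cdot\|_1$ with modulus
$\mu:=\eta/(3\ln(3k))$. The maximizers for $u$ and $u'$ therefore satisfy
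$\mu\|\lambda-\lambda'\|_1^2\le\scal{u-u'}{\lambda-\lambda'}$.

(iv): The hypothesis is an open condition. Suppose that the maximizer for $S_k(u)$ has
$\lambda_l>0$ for some $l>i$. Moving mass from $l$ to $i$ increases the objective at a
rate of at least $u_i-u_l-\eta>0$, which is absurd.
\end{proof}

\section{Bounding martingales by first-order methods}\label{s:block}

It is convenient to rescale the optimal errors. We set
\[
\boxed{\ \begin{gathered}
\widehat\gamma_k:=\Big(200\,\big(k\ln(3k)\big)^{\kappa-1}R_k\Big)^{1/\kappa},\\
\gamma_k:=\min\big\{1,\max\{k^{-1/2},\widehat\gamma_k\}\big\},\qquad
\Gamma_N:=\sum_{k=1}^N\gamma_k^2 .
\end{gathered}\ }
\]
Note that $\Gamma_N\ge1$. The next lemma says that, among functionals which cannot be
predicted, it is unlikely that $k$ of them are all at least $\widehat\gamma_k$ at one
point of $B$. It is essential that these $k$ functionals may be selected with
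hindsight.

\begin{lemma}[hidden chains]\label{l:chain}
Let $\mathcal A_0\subseteq\cdots\subseteq\mathcal A_N$ be algebras on a finite
probability space $\Omega$, and let $a_j\colon\Omega\to B^*$ be
$\mathcal A_j$-measurable for $1\le j\le N$. Let $1\le k\le N$, let
$\gamma\in\left]0,1\right]$ satisfy $\gamma\ge\widehat\gamma_k$, and set
$\eta:=\gamma/(8k)$. Suppose that
\begin{equation}\label{e:hidden}
\PP\big(|\scal{a_j}{x}|>\eta\big)\le\delta
\quad\text{for every $j$ and every $\mathcal A_{j-1}$-measurable }x\colon\Omega\to B.
\end{equation}
Let $E$ be the event that some $z\in B$ satisfies $\scal{a_j}{z}\ge\gamma$ for at
least $k$ indices $j$. Then
\[
\PP(E)\le2k^2\tbinom Nk\delta .
\]
\end{lemma}
\begin{proof}
\emph{The instances.} Set $\Lambda:=3\ln(3k)/\eta\ge1$ and
$\varepsilon:=\gamma/(4\Lambda^{\kappa-1})$. Since $\gamma\ge\widehat\gamma_k$,
\begin{equation}\label{e:eps}
\varepsilon\ge\frac{\gamma^\kappa}{96\,(k\ln(3k))^{\kappa-1}}>2R_k .
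\end{equation}
For $J=\{j_1<\cdots<j_k\}\subseteq\{1,\ldots,N\}$ and $1\le i\le k$, define random
functions on $X$ by
\[
u^J(x):=\big(\gamma-\scal{a_{j_l}}{x}-4(l-1)\eta\big)_{l=1}^k,\qquad
g_i^J:=\frac{S_i\circ u^J}{2\Lambda^{\kappa-1}} .
\]
By Lemma~\ref{l:smax}, $S_k\circ u^J$ is convex, differentiable and $1$-Lipschitz. Its
gradients at $x$ and $y$ differ in norm by at most
$\min\{2,\Lambda\|x-y\|\}\le2(\Lambda\|x-y\|)^{\kappa-1}$. Hence
$g_k^J\in\mathcal G_\kappa$. For each $\omega\in E$, pick $z\in B$ and a set
$J(\omega)$ of $k$ indices as in the definition of $E$, and let $g_\omega$ be the
realization of $g_k^{J(\omega)}$ at $\omega$. Lemma~\ref{l:smax}(ii) yields
$g_\omega(z)\le0$. Thus $(g_\omega,\nabla g_\omega)$ is one of the instances in the
definition of $R_k$.

\emph{Deterministic methods.} Fix a deterministic method. For every fixed $J$, run it
while answering its $i$th query, which we call $x_i^J$, with the value and the
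gradient of $g_i^J$. Then $x_i^J$ is a function of $a_{j_1},\ldots,a_{j_{i-1}}$, so it
is $\mathcal A_{j_l-1}$-measurable for every $l\ge i$. By \eqref{e:hidden} and a union
bound, the inequalities
\begin{equation}\label{e:good}
|\scal{a_{j_l}}{x_i^J}|\le\eta\qquad\text{for all $J$ and all }1\le i\le l\le k
\end{equation}
hold outside an event of probability at most $k^2\binom Nk\delta$.

Assume \eqref{e:good} and put $u:=u^J(x_i^J)$. For $l>i$, we have
$u_l\le u_i-2\eta$. By Lemma~\ref{l:smax}(iv), $g_k^J$ and $g_i^J$ agree near
$x_i^J$. By induction on $i$, the points $x_1^J,\ldots,x_k^J$ are therefore exactly
the queries that the method makes on $g_k^J$. Moreover,
\[
S_k(u)\ge u_i-\eta\ge\gamma-(4i-2)\eta\ge\gamma/2,
\]
so $g_k^J(x_i^J)\ge\varepsilon$ for all $i\le k$. This holds for all $J$ at once, and
in particular for $J(\omega)$. Say that the method \emph{succeeds} at $\omega\in E$ if
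one of its first $k$ queries on $g_\omega$ has value less than $\varepsilon$. We have
shown that the set of such $\omega$ has probability at most $k^2\binom Nk\delta$.

\emph{Randomized methods.} By \eqref{e:eps} and Markov's inequality, there is a
randomized method that succeeds at each $\omega\in E$ with probability at least
$1/2$. Summing over the finite set $E$ gives $\PP(E)/2\le k^2\binom Nk\delta$.
\end{proof}

We now apply Lemma~\ref{l:chain} to the blocks of a martingale.

\begin{theorem}[blocking inequality]\label{t:block}
For all positive integers $N$ and $m$,
\begin{equation}\label{e:block}
\beta_{Nm}\le3\,\Gamma_N\max\big\{\beta_m,\ 1280\,N^4\ln(3m)\big\}.
\end{equation}
\end{theorem}
\begin{proof}
Denote the maximum by $\beta$. Let $(v_t)_{t\le Nm}$ be predictable with values in
$B^*$, and let $\mathcal A_j$ be generated by $\sigma_1,\ldots,\sigma_{jm}$. For
$1\le j\le N$, set
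\[
b_j:=\sum_{t=(j-1)m+1}^{jm}\sigma_tv_t,\qquad
w_j:=\max\big\{\|b_j\|,\sqrt{m\beta}\big\},\qquad a_j:=b_j/w_j\in B^* .
\]
Conditioning on $\mathcal A_{j-1}$ shows that $\EE\|b_j\|^2\le m\beta_m$. Hence
\begin{equation}\label{e:w}
\EE w_j^2\le2m\beta .
\end{equation}
Let $x$ be $\mathcal A_{j-1}$-measurable with values in $B$. Then $\scal{b_j}{x}$ is a
sum of $m$ real martingale differences, each bounded by $1$. For $k\le N$, the number
$\eta=\gamma_k/(8k)$ is at least $N^{-3/2}/8$. Azuma's inequality thus gives
\[
\PP\big(|\scal{a_j}{x}|>\eta\big)
\le\PP\big(|\scal{b_j}{x}|>\eta\sqrt{m\beta}\big)
\le2\exp(-\eta^2\beta/2)\le2(3m)^{-10N}.
\]
Let $E_k$ be the event that some $z\in B$ satisfies $\scal{a_j}{z}>\gamma_k$ for at
least $k$ indices $j$. If $\gamma_k=1$, then $E_k$ is empty. Otherwise
$\gamma_k\ge\widehat\gamma_k$, and Lemma~\ref{l:chain} applies. The event
$E:=E_1\cup\cdots\cup E_N$ therefore satisfies
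\begin{equation}\label{e:E}
\PP(E)\le4N^22^N(3m)^{-10N}\le\frac1{Nm}.
\end{equation}
Outside $E$, for every $z\in B$ and every $k$, the $k$th largest of the numbers
$\scal{a_j}{z}$ is at most $\gamma_k$. Thus $\sum_j\scal{a_j}{z}_+^2\le\Gamma_N$, and
the Cauchy--Schwarz inequality yields
\[
\Big\|\sum_{j=1}^Nb_j\Big\|=\sup_{z\in B}\sum_{j=1}^Nw_j\scal{a_j}{z}
\le\Big(\Gamma_N\sum_{j=1}^Nw_j^2\Big)^{1/2}.
\]
On $E$, we use $\|\sum_jb_j\|\le Nm$. In view of \eqref{e:w} and \eqref{e:E},
\[
\frac1{Nm}\,\EE\Big\|\sum_{t=1}^{Nm}\sigma_tv_t\Big\|^2
\le2\Gamma_N\beta+1\le3\Gamma_N\beta.\qedhere
\]
\end{proof}

Inequality \eqref{e:block} can be iterated with $N$ fixed, or with $N$ a small power
of $m$. The two choices give the next two results.

\begin{corollary}\label{c:index}
$3\Gamma_N\ge N^{1-2/q_X}$ for every $N\ge2$.
\end{corollary}
\begin{proof}
By induction on $l$, \eqref{e:block} gives
$\beta_{N^l}\le1280N^4\ln(3N^l)\,(3\Gamma_N)^l$. Since $n\beta_n$ is nondecreasing,
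$\beta_n=O(n^\theta)$ whenever $N^\theta>3\Gamma_N$. Now use Fact~\ref{f:pisier}.
\end{proof}

\begin{corollary}\label{c:polylog}
Let $\kappa=1$, let $q>2$ and $A\ge1$, and suppose that $R_k\le Ak^{-1/q}$ for all
$k$. Then
\[
(\forall n\ge1)\quad\beta_n\le Cn^{1-2/q}\ln^C(3n),
\]
where $C$ depends only on $A$ and $q$.
\end{corollary}
\begin{proof}
Set $\theta:=1-2/q$ and $K:=3(200A)^2/\theta$. Since $\gamma_k\le200Ak^{-1/q}$, we
have $3\Gamma_N\le KN^\theta$. Put $u_l:=2^{-\theta l}\beta_{2^l}$, so that $u_0=1$.
For $l\ge1$, let $i:=\lceil\theta l/10\rceil\le l$ and apply \eqref{e:block} with
$N=2^i$ and $m=2^{l-i}$:
\[
u_l\le K\max\big\{u_{l-i},\ 1280\,(l+2)\,2^{4i-\theta(l-i)}\big\}.
\]
Because $4i-\theta(l-i)\le5-\theta l/2$, the second entry is bounded by a constant
$c\ge1$ that depends only on $\theta$. Hence
$\max\{u_l,c\}\le K\max\{u_{l-i},c\}$. As $l-i\le(1-\theta/10)l$, the index reaches
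$0$ after at most $1+(10/\theta)\ln l$ such steps. Therefore
$u_l\le cK\,l^{(10/\theta)\ln K}$. Finally, $\beta_n\le2\beta_{2^l}$ when
$2^{l-1}<n\le2^l$.
\end{proof}

\section{Optimality of Bregman methods}\label{s:opt}

\subsection{Choosing the Legendre function}

In this subsection,
\[
\boxed{\ X\text{ is finite dimensional.}\ }
\]
The norm is arbitrary, and no constant below depends on it or on the dimension. The
sequence $(\beta_n)$ is now bounded, so we may define
\[
(\forall i\ge1)\quad n_i:=\min\{n\ge1\mid\beta_n\le4^{-i-4}n\}.
\]
The next construction follows the renorming arguments of Enflo \cite{E} and Pisier
\cite{P75}; see also \cite{SST}.

\begin{lemma}\label{l:f}
There is an admissible $f$ such that, for all $x\in B$, $y\in X$ and $i\ge1$,
\[
D(x,0)\le3\qquad\text{and}\qquad
\|x-y\|\ge2^{-i}\ \Rightarrow\ D(x,y)\ge\frac1{i^2n_i}.
\]
\end{lemma}
\begin{proof}
Fix $i$. Consider finite martingales $M_t=x+\sum_{l\le t}\sigma_ld_l$ that stay in
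$4B$, where $(d_l)$ is predictable. Call step $l$ \emph{large} if
$\|d_l\|\ge2^{-i-1}$, and let $L$ be the number of large steps. At each of the first
$n_i$ large steps, choose $v_l\in B^*$ predictably with $\scal{v_l}{d_l}=\|d_l\|$. At
all other steps, let $v_l:=0$. Writing $M_\infty$ for the final value, we obtain from
Lemma~\ref{l:sparse} that
\[
2^{-i-1}n_i\,\PP(L\ge n_i)\le\EE\sum_l\scal{v_l}{d_l}
=\EE\Big\langle\sum_l\sigma_lv_l,M_\infty\Big\rangle
\le4\sqrt{n_i\beta_{n_i}}\le2^{-i-2}n_i .
\]
So $\PP(L\ge n_i)\le1/2$. Restarting after every $n_i$ large steps gives
$\PP(L\ge jn_i)\le2^{-j}$, whence $\EE L\le2n_i$.

Let $\varphi_i(x)\in[0,2n_i]$ be the supremum of $\EE L$ over all such martingales
starting at $x\in4B$. A martingale starting at $(x+y)/2$ may first move to $x$ or $y$.
Hence $\varphi_i(\frac{x+y}2)-\frac12(\varphi_i(x)+\varphi_i(y))$ is nonnegative, and
it is at least $1$ if $\|x-y\|\ge2^{-i}$. It follows that
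$\psi:=-\sum_{i\ge1}\varphi_i/(2i^2n_i)$ is an even, midpoint convex function from
$4B$ to $[-2,0]$ such that
\begin{equation}\label{e:gap}
\|x-y\|\ge2^{-i}\ \Rightarrow\
\psi(x)+\psi(y)-2\psi\big(\tfrac{x+y}2\big)\ge\frac1{i^2n_i}.
\end{equation}

Being bounded and midpoint convex, $\psi$ is convex and Lipschitz on $3B$. Extend its
restriction to $3B$ to an even convex function on $X$, by infimal convolution with a
large multiple of the norm. Then convolve with a smooth even probability density
supported in $B$. The result is smooth, even and convex. On $2B$, it takes values in
$[-2,0]$ and satisfies \eqref{e:gap}. Obtain $f$ by adding a positive definite
quadratic form that is at most $1$ on $B$. Then $f$ is strictly convex and
supercoercive, hence admissible. Since $\nabla f(0)=0$, we have
$D(x,0)=f(x)-f(0)\le3$ on $B$.

Finally, $D(x,\cdot)$ is nondecreasing along rays issuing from $x$. In proving the
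implication, we may thus assume that $\|x-y\|=2^{-i}$, so that $y\in2B$. Convexity
gives $D(x,y)\ge f(x)+f(y)-2f(\frac{x+y}2)$, and \eqref{e:gap} completes the proof.
\end{proof}

Combining Fact~\ref{f:bcw}, Corollary~\ref{c:polylog} and Lemma~\ref{l:f} leads to our
first main result.

\begin{theorem}[universality]\label{t:univ}
For all $q>2$ and $A\ge1$, there is a constant $C$ with the following property. Let
$X$ be a finite dimensional normed space in which, for $\kappa=1$,
\[
(\forall k\ge1)\quad R_k\le Ak^{-1/q}.
\]
Then there is an admissible $f$ such that the following hold for every
$\varepsilon\in\left]0,1\right]$:
\begin{enumerate}
\item If $T$ is QBNE and $B\cap\Fix T\neq\varnothing$, then all but at most
$C\varepsilon^{-q}\ln^C(3/\varepsilon)$ iterates of Algorithm~\ref{alg} satisfy
$\|x_n-Tx_n\|<\varepsilon$.
\item If $g\in\mathcal G_1$ and $B\cap\lev g\neq\varnothing$, then all but at most
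$C\varepsilon^{-q}\ln^C(3/\varepsilon)$ iterates of Algorithm~\ref{alg} with $T=Q_s$
satisfy $g(x_n)<\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $f$ from Lemma~\ref{l:f}, and let $i\ge1$ be minimal with
$2^{1-i}\le\varepsilon$. Then $2^i\le4/\varepsilon$.

(i): Suppose that $\|x_n-Tx_n\|\ge\varepsilon$. Then $x_{n+1}\in B$ is at distance at
least $2^{-i}$ from $x_n$ or from $Tx_n$. Since $x_{n+1}\in H(x_n,Tx_n)$,
\[
D(x_{n+1},x_n)=\max\{D(x_{n+1},x_n),D(x_{n+1},Tx_n)\}\ge\frac1{i^2n_i}.
\]
By Fact~\ref{f:bcw}, the Bregman length of the trajectory is at most $3$. Hence there
are at most $3i^2n_i$ such indices $n$. Corollary~\ref{c:polylog} shows that
$n_i\le C'2^{iq}(i+1)^{C'}$, where $C'$ depends only on $A$ and $q$.

(ii): Since $g(x)+\scal{s(x)}{Q_sx-x}\le0$ and $\|s(x)\|\le1$, we have
$g(x)\le\|x-Q_sx\|$. Now apply (i).
\end{proof}

\subsection{The optimal rate in a Banach space}

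We return to an arbitrary Banach space. The following upper bound is due to Nemirovski
and Nesterov \cite{NN}; see also \cite{AGJ}. It is attained by an accelerated Bregman
method, and we include the short proof.

\begin{proposition}\label{p:upper}
$\overline R_k=O(k^{-(\kappa-1+\kappa/r)})$ for every $r>q_X$ and for $r=+\infty$, and
deterministic methods attain this bound.
\end{proposition}
\begin{proof}
Suppose first that $r<+\infty$. Decreasing $r$ if necessary, choose a norm satisfying
\eqref{e:uc}, and let $c:=\sup_B|\cdot|^r$. Fix $N$, and set
$\mu:=4N^{3-\kappa-\kappa/r}$, $A_n:=n(n+1)/2$, $\tau_n:=2/(n+1)$,
$\Phi_0:=\mu|\cdot|^r$ and $y_0:=z_0:=0$. For $1\le n\le N$, define
\[
x_n:=(1-\tau_n)y_{n-1}+\tau_nz_{n-1},\qquad
\ell_n:=g(x_n)+\scal{s(x_n)}{\cdot-x_n},\qquad
\Phi_n:=\Phi_{n-1}+n\ell_n .
\]
Let $z_n$ minimize $\Phi_n$ over $B$, which is possible because $X$ is reflexive. Set
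$y_n:=(1-\tau_n)y_{n-1}+\tau_nz_n$ and $t_n:=\|z_n-z_{n-1}\|$. Since
$\ell_n\le g\le\ell_n+2\|\cdot-x_n\|^\kappa$,
\[
A_ng(y_n)\le A_{n-1}g(y_{n-1})+n\ell_n(z_n)+4N^{2-\kappa}t_n^\kappa .
\]
By \eqref{e:uc}, $\Phi_{n-1}(z_n)\ge\Phi_{n-1}(z_{n-1})+\mu t_n^r$. So at each step,
$A_ng(y_n)-\Phi_n(z_n)$ increases by at most $4N^{2-\kappa}t_n^\kappa-\mu t_n^r$. This
number is nonpositive if $t_n\ge N^{-1/r}$, and it is at most $\mu/N$ otherwise. Thus
\[
A_Ng(y_N)\le\Phi_N(z_N)+\mu\le A_N\inf_Bg+(c+1)\mu,
\]
and it remains to take $x_{N+1}:=y_N$.

For $r=+\infty$, use $\Phi_0:=0$ and let $z_n$ minimize $\Phi_n$ over $B$ up to an
error of $1$. The increase per step is then at most $16N^{2-\kappa}+1$, and the final
error is $O(N^{1-\kappa})$.
\end{proof}

Here is our second main result.

\begin{theorem}[optimal rate]\label{t:rate}
Let $X$ be an infinite dimensional Banach space and let $\kappa\in[1,2]$. Then
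\[
\lim_{k\to\infty}\frac{\ln(1/R_k)}{\ln k}
=\lim_{k\to\infty}\frac{\ln(1/\overline R_k)}{\ln k}
=\kappa-1+\frac{\kappa}{q_X}.
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{p:upper}, only the lower bound for $R_k$ remains to be shown.

\emph{Case 1: $q_X>2$.} Set $\theta:=1-2/q_X\in\left]0,1\right]$.
Proposition~\ref{p:upper} gives $\gamma_k\le k^{-1/q_X+o(1)}$, and so
$\Gamma_N\le N^{\theta+o(1)}$. Fix $\xi>0$ with $(1+\xi)/q_X<1/2$, and put
$M:=\lceil N^{1+\xi}\rceil$. By Corollary~\ref{c:index},
$\Gamma_M-\Gamma_N\ge M^\theta/4$ for all large $N$. Hence
$\gamma_k\ge M^{-1/q_X}/2$ for some $k$ with $N<k\le M$. For large $N$, this bound
exceeds $k^{-1/2}$, and therefore $\widehat\gamma_k\ge\gamma_k$. We conclude that
\[
R_N\ge R_k\ge\frac{M^{-\kappa/q_X}}{800\,(M\ln(3M))^{\kappa-1}}
\]
for all large $N$. Now let $\xi\to0$.

\emph{Case 2: $q_X=2$.} Fix $k$ and $m$. By Dvoretzky's theorem \cite{MS}, there are
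$v_1,\ldots,v_{km}$ in $X^*$ such that
$\frac12\|c\|_2\le\|\sum_tc_tv_t\|\le\|c\|_2$ for all $c\in\RR^{km}$. For
$1\le j\le k$, set
\[
a_j:=m^{-1/2}\sum_{t=(j-1)m+1}^{jm}\sigma_tv_t\in B^*,
\]
and let $\mathcal A_j$ be generated by $\sigma_1,\ldots,\sigma_{jm}$. Every convex
combination of the $a_j$ has norm at least $1/(2\sqrt k)$. By the minimax theorem,
there is always a point $z\in B$ with $\scal{a_j}{z}\ge\gamma:=1/(3\sqrt k)$ for all
$j$. On the other hand, $\sum_t\scal{v_t}{x}^2\le1$ for $x\in B$. By Chebyshev's
inequality, \eqref{e:hidden} holds with $\eta=\gamma/(8k)$ and
$\delta=1/(m\eta^2)$. For large $m$, the conclusion of Lemma~\ref{l:chain} with $N=k$
is thus false. Hence $\widehat\gamma_k>1/(3\sqrt k)$, which is the required bound.
\end{proof}

\begin{remark}
Three comments on the scope of these results.
\begin{enumerate}
\item In Lemma~\ref{l:chain}, the functions $g_k^J$ and $g_i^J$ agree on a
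neighbourhood of the query. The lower bounds therefore persist if the oracle reveals
the entire germ of $g$ at the query point.
\item If $R_k\le Ak^{-1/2}$ for all $k$, then Theorem~\ref{t:univ} applies with every
$q>2$. We do not obtain a polylogarithmic loss at $q=2$ itself.
\item The feasible set is always the unit ball of the norm that measures the
regularity of $g$. This is used when the blocks are normalized in
Theorem~\ref{t:block}, and we make no claim for other feasible sets. For recent work on
such nondual settings, see \cite{BGMM}.
\end{enumerate}
\end{remark}

We finish by showing that the exponent in Theorem~\ref{t:rate} cannot be read off from
the Rademacher type of $X^*$, even in superreflexive spaces.

\begin{example}\label{ex:gap}
Let $0<\tau<1/2$. There is a superreflexive space $X$ such that $X^*$ has type $2$ and
$q_X\ge1/\tau$. For $\kappa=1$, lower bounds based on type give only the order
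$k^{-1/2}$, whereas Theorem~\ref{t:rate} gives $R_k\ge k^{-\tau-o(1)}$.

To construct $X$, write $\|c\|_\Sigma:=\max_j|c_1+\cdots+c_j|$ for
$c\in\mathbb C^{2^n}$. James \cite{J} found a nonreflexive space of type $2$. By his
criterion for reflexivity (see \cite[Chapter~11]{P16}), its complexification contains
spaces $Y_n=(\mathbb C^{2^n},\|\cdot\|_{Y_n})$ with
$K^{-1}\|c\|_\Sigma\le\|c\|_{Y_n}\le\|c\|_1$, where $K\ge1$ is independent of $n$.
Define Hilbert norms by
\[
\|c\|_{H_n}^2:=\frac1{n+1}\sum_I\Big|\sum_{i\in I}c_i\Big|^2,
\]
where $I$ runs over the dyadic subintervals of $\{1,\ldots,2^n\}$. Then
$(n+1)^{-1}\|c\|_\Sigma\le\|c\|_{H_n}\le\|c\|_1$. The complex interpolation spaces
$Z_n:=[Y_n,H_n]_\tau$ therefore satisfy
\[
K^{-1}(n+1)^{-\tau}\|c\|_\Sigma\le\|c\|_{Z_n}\le\|c\|_1 .
\]
Their $\ell_2$-sum $Z$ is a complex interpolation space between a space of type $2$
and a Hilbert space. So $Z$ has type $2$, and it is uniformly convex by \cite{CR}.
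Regard $Z$ as a real space, and let $X:=Z^*$.

Now let $i_1:=2^{n-1}$ and $i_{t+1}:=i_t+2^{n-t-1}\sigma_t$ for $1\le t<n$, and let
$v_t$ be the $i_t$th unit vector of $Z_n$. Every $i_t$ with $\sigma_t=1$ precedes
every $i_t$ with $\sigma_t=-1$. Hence $\|\sum_t\sigma_tv_t\|_\Sigma$ is at least the
number of positive signs, whose mean is $n/2$. It follows that
$\beta_n\ge n(n+1)^{-2\tau}/(4K^2)$, and Fact~\ref{f:pisier} yields $q_X\ge1/\tau$.
\end{example}

\end{document}
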